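# Exact Realization of Dynamical Systems by Continuous Time Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—***Funahashi and Nakamura showed that continuous time recurrent neural networks approximate the finite time trajectories of every dynamical system. We ask when the error can be zero. For the logistic output function and any vector field given in closed form, we prove that a trajectory is exactly realized by a finite network if and only if, on the affine hull of the trajectory, the vector field is already a decay term plus a three-layer feedforward network. The key is a transcendence theorem valid for all weights and all initial states: a closed-form function which vanishes on a trajectory of a network vanishes on its affine hull. It follows that no curved arc of a polynomial system is exactly realizable, and that the only realizable closed-form curves are $b+ce^{-t/\tau}$.*

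**Keywords—**Exact realization, Continuous time recurrent neural network, Trajectory, Hidden unit, Closed form, Ax–Schanuel theorem.

## 1. INTRODUCTION

Funahashi and Nakamura (1993) proved their approximation theorem in two stages. They replaced a given vector field by one of the form $-x/\tau+A\sigma(Bx+\theta)$, and then took the components of $Bx+\theta$ as hidden units. Networks of this kind have very rich dynamics; for example, they generate arbitrary structurally stable dynamics (Vakulenko, 2002).

In this construction the hidden states are merely affine functions of the output states. Hidden units can also have dynamics of their own, and one may hope to use that freedom to remove the error. Can some finite network, with specially chosen weights and initial state, generate $\sin t$ or an arc of the Lorenz system exactly?

Defourneau and Petreczky (2019) asked which input-output maps are realized by a related class of networks. They obtained the necessary condition that the map be realizable by a rational system (see also Gonzalez, Defourneau, Hajri, & Petreczky, 2022). This condition excludes no polynomial system. In differential algebra, Jaoui and Kirby (2025) developed a Galois theory which excludes closed-form relations among solutions of equations internal to the constants, such as linear, Riccati, and elliptic equations. We know of no earlier answer to the question above.

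In this paper we show that, for closed-form vector fields, affine hidden states already realize everything that can be realized exactly. A realizing network could be very degenerate, so a theorem on generic weights or generic trajectories would not suffice. We therefore determine all closed-form relations along every trajectory of every network.

The proof starts from the theorem of Ax (1971) and continues solutions in complex time around the poles of the sigmoid. It borrows several ideas. Poles were used to identify feedforward networks by Albertini, Sontag, and Maillot (1993) and Fefferman (1994). Stabilizer arguments are familiar from proofs of Ax's theorem (e.g., Tsimerman, 2015), and Nakai (1994) obtained flows by iterating maps close to the identity. Our last step adapts the reduction to logarithmic first integrals of Prelle and Singer (1983) and the extension of derivations of Kirby (2010).

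## 2. RECURRENT NEURAL NETWORKS AND CLOSED-FORM FUNCTIONS

We study the model of Funahashi and Nakamura with the logistic output function:

$$\dot u=-\frac1\tau u+W\sigma(u),\qquad \sigma(s)=\frac1{1+e^{-s}}. \tag{1}$$

Here $u\in\mathbf R^m$ is the internal state, $W$ is any real matrix, $\tau>0$, and $\sigma$ acts componentwise. A curve in $\mathbf R^n$ is *exactly realizable with time constant $\tau$* if it consists of the first $n$ components of a solution of eqn (1), for some $m\ge n$ and some $W$.

A unit with state $0$ and no incoming connections has constant output $1/2$. Hence constant inputs add no generality, and neither does the output function $\tanh s=2\sigma(2s)-1$. Linear combinations of internal states can be adjoined as further units.

The *affine hull* of a curve is the smallest affine subspace containing it. For an analytic curve it is the same on every time interval.

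An analytic germ $f$ at $a\in\mathbf R^n$ has *closed form* if there are complex-valued analytic germs $\eta_1=f,\eta_2,\dots,\eta_k$ and complex polynomials $P_1,\dots,P_k$ such that

$$P_i(x,\eta_1,\dots,\eta_k,e^{\eta_1},\dots,e^{\eta_k})=0\qquad(i=1,\dots,k), \tag{2}$$

and the Jacobian determinant $\Delta$ of this system with respect to $\eta$ is nonzero at $(a,\eta(a))$. Such germs are also called exponentially algebraic.

Concatenating systems shows that this class is closed under arithmetic operations, composition, and implicit definition. It contains every formula built from exponentials, logarithms, radicals, and trigonometric functions, at points where all the operations are regular. In particular it contains sigmoid feedforward networks of any depth.

## 3. EXACT REALIZATION THEOREMS

**THEOREM 1.** *Let $U\subset\mathbf R^n$ be open, let $F:U\to\mathbf R^n$ be analytic, and let $x(t)$, $0\le t\le T$, solve $\dot x=F(x)$, where $T>0$. Suppose that $F$ has closed form at some point of this trajectory, and let $H$ be the affine hull of the trajectory. Then $x(t)$ is exactly realizable with time constant $\tau$ if and only if there are real matrices $A,B$ and a real vector $\theta$ such that*

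$$F(x)=-\frac1\tau x+A\sigma(Bx+\theta) \tag{3}$$

*on the whole connected component of $H\cap U$ containing the trajectory.*

**COROLLARY 1.** *Suppose moreover that each component of $F$ is algebraic or entire. Then $x(t)$ is exactly realizable with time constant $\tau$ if and only if $x(t)=b+ce^{-t/\tau}$ for some $b,c\in\mathbf R^n$.*

Thus no curved arc, however short, of the harmonic oscillator, the pendulum, or the van der Pol or Lorenz system is exactly realizable.

Theorem 1 rests on the following result.

**THEOREM 2.** *Let $u(t)$ be any solution of eqn (1), with affine hull $L$. Let $f$ have closed form at $u(t_0)$. If $f(u(t))=0$ for $t$ near $t_0$, then $f$ vanishes on a neighborhood of $u(t_0)$ in $L$.*

**COROLLARY 2.** *An exactly realizable curve contained in a bounded real algebraic set, such as a circle or a sphere, is constant.*

We also obtain the exact counterpart of Funahashi and Nakamura's theorem on curves.

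**THEOREM 3.** *Let $f:[0,T]\to\mathbf R^n$ be analytic and have closed form at some point. Then $f$ is exactly realizable with time constant $\tau$ if and only if $f(t)=b+ce^{-t/\tau}$.*

Since $\sigma^{-1}$ has closed form, the only closed-form outputs $\sigma(u_i(t))$ are $\sigma(b+ce^{-t/\tau})$.

## 4. PRELIMINARY 1

We use the following results of differential algebra. The space of Kähler differentials of a field extension $\mathcal F/K$ is denoted by $\Omega_{\mathcal F/K}$.

**THEOREM** (Ax, 1971, Theorem 3). *If $p\ge1$ and analytic germs $f_1(t),\dots,f_p(t)$ are linearly independent over $\mathbf Q$ modulo constants, then $\mathbf C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})$ has transcendence degree at least $p+1$ over $\mathbf C$.*

**LEMMA 1.** *Let $\mathbf C\subset K\subset\mathcal F$ be fields.*

(a) *Suppose that $K$ and $\mathcal F$ are fields of meromorphic germs closed under $d/dt$, and that $\eta_i,e^{\eta_i}\in\mathcal F$. If the forms $de^{\eta_i}/e^{\eta_i}-d\eta_i$ in $\Omega_{\mathcal F/K}$ are linearly dependent over $\mathcal F$, then they are linearly dependent over $\mathbf C$.*

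(b) *Suppose that $df_0+\sum c_i\,df_i/f_i=0$ in $\Omega_{\mathcal F/K}$, with $c_i\in\mathbf C$. Then $f_0$ is algebraic over $K$, and $(c_i)$ is a complex linear combination of integer vectors $(n_i)$ for which $\prod f_i^{n_i}$ is algebraic over $K$.*

(For proof, see Ax, 1971, and Rosenlicht, 1976. Part (b) follows from Rosenlicht's Proposition 4 on expanding the $c_i$ in a basis of the group they generate.)

**LEMMA 2.** *If an algebraic subset of $\mathbf C^k\times(\mathbf C^*)^r$ contains $(b+sv,ye^{sc})$ for all $s\in\mathbf C$, then it contains $(b+sv,y)$ for all $s$. Products and exponentials are taken componentwise.*

*Proof.* Each defining equation gives an identity $\sum_\alpha Q_\alpha(s)e^{\alpha s}=0$, with distinct $\alpha$ and polynomials $Q_\alpha$. Hence every $Q_\alpha$ is zero. Their sum is the value of the defining function at $(b+sv,y)$. Q.E.D.

The poles of $\sigma$ form the set $\Pi=\pi i(2\mathbf Z+1)$. They are simple, with residue $1$. Both $\sigma$ and $\sigma'$ are bounded on any set at positive distance from $\Pi$.

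**LEMMA 3.** *Let $\Lambda_j(w)=z_j+c_jw$ be finitely many complex affine functions, with $c_j\ne0$ and $\Lambda_j\ne\pm\Lambda_k$ for $j\ne k$. Suppose that no integer combination $n\Lambda_j-n'\Lambda_k$ is a nonzero constant in $\pi i\mathbf Z$, as is automatic for real coefficients. Then every nontrivial linear combination of the $\sigma(\Lambda_j)$ has infinitely many poles.*

*Proof.* Discard the terms with coefficient zero and choose $j$ with $|c_j|$ maximal. Suppose that another term $\sigma(\Lambda_k)$ shares two poles with $\sigma(\Lambda_j)$. Then $c_k/c_j=n/n'$ is rational, and $n\Lambda_j-n'\Lambda_k$ is a constant in $\pi i\mathbf Z$. Hence $\Lambda_k=\rho_k\Lambda_j$ with $\rho_k$ rational and $|\rho_k|<1$.

Let $N$ be a common denominator of these $\rho_k$. None of these terms has a pole where $\Lambda_j\in\pi i(1+2N\mathbf Z)$. Each remaining term shares at most one pole with $\sigma(\Lambda_j)$. Q.E.D.

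## 5. PRELIMINARY 2

We now study the network in complex time. Fix a nonconstant solution of eqn (1), and rescale time so that $\tau=1$. Choose $d$ of the $u_i$ which form coordinates $\xi$ on the affine hull $L$. On $L$, every $u_i$ is an affine function of $\xi$. Using $\sigma(-s)=1-\sigma(s)$, we obtain

$$\dot\xi=-\xi+a_0+\sum_{j=1}^q a_j\sigma(\ell_j(\xi)), \tag{4}$$

where the $\ell_j$ represent the nonconstant $u_i$ up to sign, and $\ell_j\ne\pm\ell_k$ for $j\ne k$.

No nonzero linear form is constant along $\xi(t)$. Modulo $E_0=\operatorname{span}_{\mathbf C}(a_1,\dots,a_q)$, the curve $\xi(t)$ lies on a line. Therefore

$$\dim E_0\ge d-1. \tag{5}$$

Let $\lambda_j$ be the linear part of $\ell_j$, and let $\mu=(\mu_1,\dots,\mu_r)$ be a basis of the additive group generated by the $\lambda_j$. Then $\ell_j=Z_j\circ\mu$, where $Z_j$ is a real affine function with integer linear part. The functions $\mu_k(\xi(t))$ are linearly independent over $\mathbf Q$ modulo constants. We set $y(t)=e^{\mu(\xi(t))}$.

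On $G=\mathbf C^d\times(\mathbf C^*)^r$, write $y=e^z$. The functions $\sigma_j=\sigma(Z_j(z))$ and $g=a_0+\sum a_j\sigma_j$ are rational in $y$. The curve $(\xi(t),y(t))$ solves

$$\dot\xi=g-\xi,\qquad \dot y_k=y_k\,\mu_k(g-\xi). \tag{6}$$

Let $X\subset G$ be the Zariski closure of this curve. It is irreducible because the curve is analytic. If a polynomial vanishes on the curve, so do all its derivatives along eqn (6). Hence every complex solution starting in $X$, at a point where the $\sigma_j$ are finite, remains in $X$ under analytic continuation.

For $p=(\xi^0,e^{z^0})$ and $v\in\mathbf C^d$, we write

$$p\oplus v=(\xi^0+v,\ e^{z^0+\mu(v)}).$$

The solution through $p$ has the form $p\oplus(\xi-\xi^0)$. We use the time variable $w=e^{-t}-1$ and set

$$\Lambda_j(w)=Z_j(z^0)+w\lambda_j(\xi^0).$$

A path $\gamma$ starting at $w=0$ is *$\varepsilon$-safe for $p$* if every $\Lambda_j$ stays at distance at least $\varepsilon$ from $\Pi$ along $\gamma$. Its length is denoted by $|\gamma|$.

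**LEMMA 4.** *For each $\varepsilon>0$ there are $C_0,\delta>0$, independent of $p$, with the following property. If $\gamma$ is $\varepsilon$-safe for $p$ and $|\gamma|\le\delta$, then the solution through $p$ continues along $\gamma$, and*

$$|\xi(w)-(1+w)\xi^0|\le C_0|\gamma|. \tag{7}$$

*If $\gamma$ is closed, the solution ends at $p\oplus v$, where*

$$\Big|v+\sum_j a_j\oint_\gamma\sigma(\Lambda_j(w))\,dw\Big|\le C_0|\gamma|^2. \tag{8}$$

*Proof.* Put $\xi=(1+w)(\xi^0+\psi)$. Then $\psi(0)=0$ and

$$\frac{d\psi}{dw}=-\frac1{(1+w)^2}\Big[a_0+\sum_j a_j\,\sigma\big(\Lambda_j(w)+(1+w)\lambda_j(\psi)\big)\Big]. \tag{9}$$

While $|w|\le1/2$ and all $|(1+w)\lambda_j(\psi)|\le\varepsilon/2$, the right side is bounded independently of $p$. For small $\delta$ these conditions therefore persist, and $\psi=O(|\gamma|)$. This gives eqn (7). By the bound on $\sigma'$, the right side equals $-a_0-\sum a_j\sigma(\Lambda_j)+O(|\gamma|)$. Integration gives eqn (8). Q.E.D.

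We call a ray in $\mathbf C$ *clear* if it is not vertical and misses $\Pi$. All rays whose origin and direction are close to those of a clear ray keep a fixed positive distance from $\Pi$. From a point outside $\Pi$, all but countably many directions give clear rays.

We call $z^*\in\mathbf C^r$ *nonresonant* if, for integers $n,n'$, the number $nZ_j(z^*)-n'Z_k(z^*)$ lies in $\pi i\mathbf Z$ only when $nZ_j=n'Z_k$ identically. Since the $Z_j$ are real, this excludes only countably many hyperplanes. It implies $Z_j(z^*)\notin\Pi$.

The next lemma shows that, when the state of a unit is large, loops in complex time move the solution along the outgoing weight vector of that unit.

**LEMMA 5.** *Let $p^\nu=(\xi^\nu,e^{z^\nu})\in X$, where $z^\nu$ tends to a nonresonant $z^*$ and each $\lambda_j(\xi^\nu)$ converges in $\mathbf P^1=\mathbf C\cup\{\infty\}$. Let*

$$J=\{j:\lambda_j(\xi^\nu)\to\infty\},\qquad E=\operatorname{span}_{\mathbf C}\{a_j:j\in J\}.$$

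*After passing to a subsequence, there is a set $V\subset E$ with the following properties.*

(a) *No nonzero entire function on $E$ vanishes on $V$.*

(b) *Each $v\in V$ is a limit of vectors $v^\nu$ with $p^\nu\oplus v^\nu\in X$.*

(c) *If $\lambda_i(E)=0$ for all $i\notin J$, then these $v^\nu$ lie in $E$.*

*Proof.* We may assume that all ratios $\lambda_j(\xi^\nu)/|\lambda_k(\xi^\nu)|$, $k\in J$, converge in $\mathbf P^1$. Fix $k\in J$ and set

$$R_\nu=|\lambda_k(\xi^\nu)|,\qquad c_{j\nu}=\lambda_j(\xi^\nu)/R_\nu\to c_j.$$

Call $j$ slow, comparable, or fast according as $c_j$ is zero, finite and nonzero, or infinite. Let

$$h(\zeta)=\sum_{j\ \mathrm{comparable}}a_j\,\sigma(Z_j(z^*)+c_j\zeta),$$

and let $P$ be the discrete set of poles of the individual sigmoids in this sum. A linear form which annihilates all residues of $h$ makes $h$ entire. By Lemma 3, it annihilates every comparable $a_j$. Thus the residues span the same space as the comparable $a_j$.

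*Construction of the loops.* Take a sector $\Sigma=\{\alpha<\arg\zeta<\alpha',\ |\zeta|<\rho\}$ whose two bounding rays and bounding circle miss $P$. For each fast $j$, with $\omega_j=\lim c_{j\nu}/|c_{j\nu}|$, require also that the rays from $Z_j(z^*)$ in the directions $\omega_je^{i\alpha}$ and $\omega_je^{i\alpha'}$ be clear. Only countably many values of $\alpha,\alpha',\rho$ are excluded. Choose $\rho'>\rho$ so that the annulus $\rho\le|\zeta|\le\rho'$ misses $P$.

For fast $j$, consider the points of $|\zeta|\le\rho'$ at which $Z_j(z^\nu)+c_{j\nu}\zeta$ is within $2\varepsilon$ of $\Pi$. They are covered by $O(|c_{j\nu}|)$ discs of radius $2\varepsilon/|c_{j\nu}|$. The sum of all these radii is $O(\varepsilon)$, uniformly in $\nu$. For small $\varepsilon$, some circle $|\zeta|=\rho_\nu\in[\rho,\rho']$ therefore misses all the discs.

Let $\gamma_\nu$ be the boundary of the sector with radius $\rho_\nu$, multiplied by $1/R_\nu$. For small $\varepsilon$ and large $\nu$, it is $2\varepsilon$-safe for $p^\nu$. For fast indices this follows from our choices, and for the others from uniform convergence in $\zeta$. Replacing $p^\nu$ by $p^\nu\oplus v$ changes $\Lambda_j$ by $(1+w)\lambda_j(v)$. Hence $\gamma_\nu$ is $\varepsilon$-safe for $p^\nu\oplus v$ whenever $v$ lies in a fixed small ball about $0$.

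*Effect of one loop.* The $j$th integral in eqn (8) vanishes for slow $j$. Otherwise it equals $2\pi iN_{j\nu}/\lambda_j(\xi^\nu+v)$. Here the number $N_{j\nu}$ of enclosed poles is $O(|c_{j\nu}|)$, and it does not depend on $v$ because no pole crosses the loop. Along a subsequence, continuation around $\gamma_\nu$ thus acts by

$$v\longmapsto v+R_\nu^{-1}(v_\Sigma+o(1)),\qquad v_\Sigma=-2\pi i\sum_{\zeta\in\Sigma}\operatorname{Res}_\zeta h+v', \tag{10}$$

uniformly in the ball, where $v'$ is a combination of the fast $a_j$.

Each residue of $h$ is the difference of the sums over two thin sectors. By induction from the fastest scale to the slowest, finitely many choices of $k$ and $\Sigma$ therefore give vectors $v_\Sigma$ spanning $E$. Select a basis $v_1,\dots,v_e$ among them, with scales $R_{1\nu},\dots,R_{e\nu}$.

*Iteration.* For $0\le s_i\le s_0$, traverse the $i$th loop $\lfloor s_iR_{i\nu}\rfloor$ times, for $i=1,\dots,e$ in turn. If $s_0>0$ is small, we stay in the ball. By eqn (10), we reach $p^\nu\oplus v^\nu\in X$ with $v^\nu\to\sum s_iv_i$. The set $V$ of these limits satisfies (a) and (b).

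Under the hypothesis of (c), deleting the terms $j\in J$ from eqn (9) does not change $\psi$ modulo $E$. The remaining $\lambda_i(\xi^\nu)$ are bounded, so the shortened equation has a holomorphic solution on a fixed disc about $w=0$. For large $\nu$ all the loops lie in this disc. Each loop therefore returns $\psi$ to $0$ modulo $E$. Q.E.D.

## 6. PROOF OF THE THEOREMS

### Proof of Theorem 2

The case of a constant solution is trivial, so we use the notation of Section 5. Steps 1 and 2 exclude algebraic relations between $\xi(t)$ and $y(t)$. Steps 3 and 4 pass to arbitrary closed forms.

**Step 1.** *For each nonzero complex linear form $\varphi$, the functions $\varphi(\xi(t)),y_1(t),\dots,y_r(t)$ are algebraically independent.*

Let $\phi=(\phi_1,\dots,\phi_k)$ be a basis of the space of linear forms whose values on $\xi(t)$ are algebraic over $\mathbf C(y(t))$. Let $Y$ be the Zariski closure of $(\phi(\xi(t)),y(t))$. Then $\dim Y\le r$.

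Let $S$ be the largest subtorus of $(\mathbf C^*)^r$ preserving $Y$. After changing the basis $\mu$, we have $Y=S\times Y'$. Here $Y'$ is the closure of $(\phi(\xi(t)),y'(t))$, where $y'=e^{\mu'(\xi)}$, $\mu'=(\mu_1,\dots,\mu_{r'})$, and $r'=r-\dim S$. Thus $\dim Y'\le r'$, and no nontrivial subtorus of $(\mathbf C^*)^{r'}$ preserves $Y'$.

We claim that each component of $\mu'$ is a combination of the $\phi_i$. Suppose that $\mu_1$ is not. Then $(\phi,y,\mu_1):X\to Y\times\mathbf C$ is dominant, so its image contains a dense open set. We can therefore choose $(b,e^z)\in Y$ such that:

- $\mu_1$ is unbounded on the fiber of $X$ over this point;
- all $Z_j(z)$ lie outside $\Pi$;
- its image $(b,y')\in Y'$ lies on no orbit of a nontrivial subtorus contained in $Y'$.

Indeed, there are only countably many subtori, so these conditions exclude only countably many proper closed subsets of $Y$.

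Take $\xi^\nu$ in the fiber with $R_\nu=|\mu'(\xi^\nu)|\to\infty$. Along a subsequence, $\mu'(\xi^\nu)/R_\nu\to c\ne0$, and the direction of each $\lambda_j(\xi^\nu)$ tends to a unit complex number $\omega_j$. (We assign the direction $1$ to the value $0$.) Choose $\omega$ with $|\omega|=1$ so that every ray from $Z_j(z)$ in the direction $\omega\omega_j$ is clear.

For fixed $s\ge0$ and large $\nu$, the segment $[0,s\omega/R_\nu]$ is then safe, with $\varepsilon$ independent of $\nu$. By eqn (7), the solution ends at

$$\xi=\xi^\nu+s\omega\,\xi^\nu/R_\nu+O(1/R_\nu).$$

Projecting to $Y'$ and taking the limit, we get $(b,y'e^{s\omega c})\in Y'$. This holds for all $s\ge0$, hence for all complex $s$. The Zariski closure of $e^{\mathbf Cc}$ is a nontrivial subtorus, contrary to our choice. This proves the claim.

Consequently $\mathbf C(\mu'(\xi(t)),y'(t))$ has transcendence degree at most $\dim Y'\le r'$. Ax's theorem forces $r'=0$. Thus $S=(\mathbf C^*)^r$ and $Y'$ is a point. Then $\phi(\xi(t))$ is constant, so $k=0$, which proves Step 1.

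**Step 2.** *We have $X=G$.*

By Step 1, there is a nonresonant $z^*$ such that every $\lambda_j$ is unbounded on the fiber of $X$ over $y^*=e^{z^*}$. Let $\overline X$ be the closure of the image of $X$ in $(\mathbf P^1)^q\times(\mathbf C^*)^r$ under $(\xi,y)\mapsto((\lambda_j(\xi))_j,y)$. The image is constructible, so its Zariski closure and its ordinary closure agree.

Fix $j_0$. Among the points of $\overline X$ over $y^*$ whose $j_0$th coordinate is infinite, choose one whose set $J$ of infinite coordinates is maximal. Let $b$ be the vector of its finite coordinates, and put $\lambda'=(\lambda_i)_{i\notin J}$. Lemma 5 applies to any sequence $p^\nu\in X$ whose image tends to this point.

By Lemma 5(b), the algebraic set

$$\{(b',y):(\infty_J,b',y)\in\overline X,\ b'\text{ finite}\}$$

contains $(b+\lambda'(v),y^*e^{\mu(v)})$ for $v\in V$. By Lemma 5(a), this holds for all $v\in E$. By Lemma 2, the set contains $(b+\lambda'(v),y^*)$ for all $v\in E$. If $\lambda'(v)\ne0$, scaling $v$ to infinity contradicts the maximality of $J$. Hence $\lambda'(E)=0$, and Lemma 5(c) applies.

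We next show that $p\oplus E\subset X$ for every $p\in X$. The points with this property form a Zariski closed set. If it were a proper subset of $X$, we could choose all $p^\nu$ outside it. Along a subsequence, one fixed defining equation $Q$ of $X$ would then give nonzero functions

$$Q_\nu(v)=Q(p^\nu\oplus v)\qquad(v\in E).$$

These lie in a fixed finite-dimensional space of entire functions. After normalization, a subsequence converges locally uniformly to a nonzero function. By Lemma 5(b) and (c), the limit vanishes on $V$. This contradicts Lemma 5(a).

By Lemma 2, $X$ is now invariant under $(\xi,y)\mapsto(\xi+sa_{j_0},y)$. Since $j_0$ was arbitrary, $X$ is invariant under translation of $\xi$ by $E_0$. By eqn (5), some nonzero linear form $\varphi$ has its kernel in $E_0$. Thus $X$ is the inverse image under $(\varphi,y)$ of a closed subset of $\mathbf C\times(\mathbf C^*)^r$. By Step 1 that subset is everything.

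**Step 3.** We determine the logarithmic first integrals of eqn (6).

By Step 2, $K=\mathbf C(\xi(t),y(t))$ is a rational function field in $d+r$ variables. Set $\partial_i=\partial/\partial\xi_i$ and $\delta_k=y_k\,\partial/\partial y_k$. The time derivative on $K$ is $D=D_1+D_0+D_{-1}$, where

$$D_1=-\sum_k\mu_k(\xi)\delta_k,\qquad D_0=-\xi\cdot\partial+\sum_k\mu_k(g)\delta_k,\qquad D_{-1}=g\cdot\partial.$$

All these derivations extend uniquely to the algebraic closure $\overline K$. A *logarithmic expression* is a formal sum $\Phi=f_0+\sum c_i\log f_i$ with $f_i\in\overline K$ and $c_i\in\mathbf C$. Only its derivatives will be used. We prove that

$$D\Phi=0\quad\Longrightarrow\quad d\Phi=\sum_k\kappa_k\Big(\frac{dy_k}{y_k}-d\mu_k(\xi)\Big)\ \text{ in }\Omega_{\overline K/\mathbf C},\quad \kappa_k\in\mathbf C. \tag{11}$$

Let $\mathcal C$ be the algebraic closure of $\mathbf C(\xi)$ in $\overline K$. We need three facts.

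(i) *The kernel of $D_1$ on $\overline K$ is $\mathcal C$.* If $D_1$ kills a fraction of $\mathcal C(y)$ in lowest terms, its numerator and denominator are eigenvectors with the same eigenvalue. Distinct monomials in $y$ have distinct eigenvalues, so the fraction lies in $\mathcal C$. For an algebraic element, apply this to the coefficients of its minimal polynomial.

(ii) *If $\Psi=f_0+\sum c_i\log f_i$ and $D_1\Psi\in\mathcal C$, then every $\delta_k\Psi$ lies in $\mathbf C$. If moreover $\Psi\in\overline K$, then $\Psi\in\mathcal C$.* Since $\delta_k$ commutes with $D_1$, fact (i) gives $\delta_k\Psi\in\mathcal C$. Hence $\delta_k\Psi$ equals the constant term of its Puiseux expansion in $y_k$, which is $\sum c_i\operatorname{ord}_{y_k}f_i$. This is zero when there are no logarithms.

(iii) *If $\Psi\in\overline K$ and $D_1\Psi=b_0+\sum b_j\sigma_j$ with all $b_j\in\mathcal C$, then $b_1=\dots=b_q=0$.* Taking a normalized trace, we may assume $\Psi\in\mathcal C(y)$. Fix generic real $\xi,z$ and substitute $y=e^{z-\zeta\mu(\xi)}$. We obtain a meromorphic function of $\zeta$ with derivative

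$$b_0(\xi)+\sum_j b_j(\xi)\,\sigma(Z_j(z)-\zeta\lambda_j(\xi)).$$

A derivative has no simple poles, so Lemma 3 proves the assertion.

Now suppose that $D\Phi=0$. The substitution $\xi\mapsto R\xi$ extends to an embedding of $\overline K$ into the Puiseux series in $1/R$ over $\overline K$. It transforms $D$ into $RD_1+D_0+R^{-1}D_{-1}$, and on its image $R\,d/dR$ agrees with $\xi\cdot\partial$. Write the resulting expansion of $\Phi$ as

$$\kappa\log R+\sum_\alpha\Phi_\alpha R^\alpha,\qquad\kappa\in\mathbf C.$$

For $\alpha\ne0$ we have $\Phi_\alpha\in\overline K$ and $\xi\cdot\partial\Phi_\alpha=\alpha\Phi_\alpha$. The term $\Phi_0$ is a logarithmic expression with $\xi\cdot\partial\Phi_0=\kappa$. Comparing powers of $R$ gives

$$D_1\Phi_{\alpha-1}+D_0\Phi_\alpha+D_{-1}\Phi_{\alpha+1}=0. \tag{12}$$

If $d\Phi\ne0$, let $\beta$ be the largest exponent with $d\Phi_\beta\ne0$. Suppose that $\beta\ne0,1$. Eqn (12) at $\beta+1$ gives $\Phi_\beta\in\mathcal C$. At $\beta$ it gives $D_1\Phi_{\beta-1}=\beta\Phi_\beta\ne0$, contrary to (ii). Thus $\beta$ is $0$ or $1$.

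Eqn (12) at $2$ and $1$ now gives $D_1\Phi_0=\Phi_1\in\mathcal C$. By (ii), $\delta_k\Phi_0=\kappa_k\in\mathbf C$, and so $\Phi_1=-\sum\kappa_k\mu_k(\xi)$. Subtract from $\Phi$ the expression $\sum\kappa_k(\log y_k-\mu_k(\xi))$, which is killed by $D$. We may then assume $\Phi_1=0$ and $\delta_k\Phi_0=0$. In particular $\partial_i\Phi_0\in\mathcal C$.

Eqn (12) at $0$ reads $D_1\Phi_{-1}=\kappa$. By (ii), $\Phi_{-1}\in\mathcal C$ and $\kappa=0$. At $-1$ it reads

$$D_1\Phi_{-2}=-\Phi_{-1}-g\cdot\partial\Phi_0.$$

By (iii), $a_j\cdot\partial\Phi_0=0$ for $j\ge1$. Also $\xi\cdot\partial\Phi_0=\kappa=0$. By eqn (5), the vectors $\xi,a_1,\dots,a_q$ span $\mathcal C^d$, so $d\Phi_0=0$. Neither $\beta=0$ nor $\beta=1$ is now possible. Hence $d\Phi=0$ after the subtraction, which proves eqn (11).

**Step 4.** Regard $f|L$ as a function of $\xi$, and take a system (2) for it. By Cramer's rule, the ring of germs

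$$\mathcal R=\mathbf C[\xi,\eta,e^\eta,1/\Delta]$$

is closed under partial differentiation. Write $\hat h(t)=h(\xi(t))$ for $h\in\mathcal R$. Let $\mathcal F$ be the field generated by $K$ and these restrictions. It is closed under $d/dt$.

Renumber the $\eta_i$ so that $\hat\eta_1,\dots,\hat\eta_p$ is a maximal subfamily linearly independent over $\mathbf Q$ modulo the constants and the $\mu_k(\xi(t))$. We claim that the forms

$$de^{\hat\eta_i}/e^{\hat\eta_i}-d\hat\eta_i\in\Omega_{\mathcal F/K}\qquad(i\le p) \tag{13}$$

are linearly independent over $\mathcal F$.

Otherwise Lemma 1(a) gives a relation with coefficient vector $0\ne c\in\mathbf C^p$. By Lemma 1(b), $f_0=-c\cdot\hat\eta$ lies in $\overline K$. Moreover $c=\sum c'_in^{(i)}$, with linearly independent integer vectors $n^{(i)}$ such that $f_i=\exp(n^{(i)}\cdot\hat\eta)\in\overline K$. The expression $f_0+\sum c_i'\log f_i$ is killed by $D$, so it satisfies eqn (11).

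Apply Lemma 1(b) to that identity, this time over $\mathbf C$. Since $c'\ne0$, some product $\prod f_i^{m_i}\prod y_k^{m'_k}$ is constant, with integer exponents and $(m_i)\ne0$. Taking logarithms contradicts the choice of $\hat\eta_1,\dots,\hat\eta_p$. The claim follows.

For $1\le l\le d$, consider on $K$ the derivation

$$\nabla_l=\partial_l+\sum_k(\partial_l\mu_k)\,\delta_k.$$

It satisfies $\nabla_ly_k=y_k\nabla_l\mu_k(\xi)$. Extend it arbitrarily to $\mathcal F$. Since the forms (13) are independent, we can add a derivation vanishing on $K$ so that

$$\nabla_le^{\hat\eta_i}=e^{\hat\eta_i}\nabla_l\hat\eta_i$$

for $i\le p$. By rational linear dependence, this then holds for all $i$.

Apply $\nabla_l$ to the restriction of system (2). We find that the $\nabla_l\hat\eta_i$ satisfy the same nonsingular linear system as the restrictions of the $\partial\eta_i/\partial\xi_l$. Therefore

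$$\nabla_l\hat h=\widehat{\partial h/\partial\xi_l}\qquad(h\in\mathcal R).$$

Since $\hat f=0$, all partial derivatives of $f|L$, of every order, vanish along the trajectory. The Taylor series of $f|L$ at $u(t_0)$ is thus zero. Q.E.D.

### Proof of Theorem 1

If eqn (3) holds, set $h=Bx+\theta$. Then

$$\dot x=-x/\tau+A\sigma(h),\qquad \dot h=-h/\tau+BA\sigma(h)+\theta/\tau.$$

This is the embedding of Funahashi and Nakamura. One further unit at state $0$ supplies the constant term exactly.

Conversely, let $x(t)=\pi u(t)$, where $u$ solves eqn (1) and $\pi$ is the projection to the first $n$ coordinates. Then $\pi L=H$. Choose $t_0$ such that $F$ has closed form at $x(t_0)$. The mapping $F(\pi u)+\pi u/\tau-\pi W\sigma(u)$ vanishes along the trajectory. By Theorem 2, on $L$ near $u(t_0)$ we have

$$F(\pi u)+\pi u/\tau=b_0+\sum_j b_j\sigma(\ell_j), \tag{14}$$

with $b_j\in\mathbf R^n$ and the $\ell_j$ of Section 5.

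Let $v$ be a direction in $L$ annihilated by $\pi$. The left side of eqn (14) is constant on lines in this direction. On a generic such line, the $\ell_j$ with $\lambda_j(v)\ne0$ are nonconstant and distinct up to sign. By Lemma 3, their coefficients $b_j$ vanish. Hence every $\ell_j$ with $b_j\ne0$ is an affine function of $\pi u$.

Since $b_0=2b_0\sigma(0)$, we obtain eqn (3) near $x(t_0)$ in $H$. It extends to the connected component by analyticity. Q.E.D.

### Proof of Corollary 1

Suppose that eqn (3) holds, and restrict it to any line in $H$ through $x(0)$. Collect the sigmoids whose arguments agree up to sign. By Lemma 3, $A\sigma(Bx+\theta)$ is either constant on the line or has infinitely many complex poles. The latter is impossible for an algebraic or entire function. Thus $F(x)=(b-x)/\tau$ along the trajectory, and $x(t)=b+ce^{-t/\tau}$. Conversely, such a curve is realized with a constant input. Q.E.D.

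### Proof of Corollary 2

By Theorem 2, the defining polynomials of the set vanish on the affine hull of the curve. A bounded affine subspace is a point. Q.E.D.

### Proof of Theorem 3

Suppose that $u_i=f_i(t)$ for $i\le n$, and adjoin an unconnected unit $u_0=e^{-t/\tau}$. The closed-form germ $u_i-f_i(-\tau\log u_0)$ vanishes along the enlarged trajectory, hence locally on its affine hull. The projection of that hull to the $(u_0,u_i)$-plane is therefore a line. Since $u_0$ is not constant, $u_i=b_i+c_iu_0$. The converse was shown above. Q.E.D.

**REMARKS.** The following examples show the role of each hypothesis.

- With unequal time constants, two unconnected units trace the parabola $(e^{-t},e^{-2t})$.
- Without the decay term, $\dot u=\tanh u$ has the closed-form solution $\operatorname{arsinh}e^t$.
- With a $C^1$-sigmoid equal to the identity near $0$, two units generate a small circle exactly.
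- Closed form cannot be weakened to analyticity in Theorem 1. Take $u_2=e^{-t}$ and $\dot u_1=-u_1+\sigma(u_2)$, so that $L=\mathbf R^2$. Where $\dot u_1\ne0$, we have $\dot u_1=F(u_1)$ for an analytic $F$. The relation $F(u_1)+u_1=\sigma(u_2)$ and Theorem 2 show that $F$ has no closed form, so it is not of the form (3).

## 7. CONCLUSIONS

We determined when the error in the approximation theorems of Funahashi and Nakamura can be zero, for logistic or tanh networks and closed-form targets. Their affine embedding realizes every trajectory of a closed-form system that any finite network realizes. The reason is that, for all weights and initial states, the only closed-form relations among internal states are consequences of affine ones. The corresponding classification for networks with unequal time constants is not settled here.
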